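# Prescribing the Jensen Gaps of Homogeneous Functions, and Implications for Identifying Smooth Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what the Jensen gaps of sample means reveal about a distribution when they are known exactly at every sample size. Let $X$ have finite variance and a sufficiently smooth density that is positive at the mean and has regular tails. Any Schwartz density that is positive at its mean qualifies. Fix finitely many functions that have finite expectation and are homogeneous of positive degree about the mean. We construct a purely atomic distribution, arbitrarily close to that of $X$, with exactly the same Jensen gaps at all sample sizes. If the functions are linearly independent modulo polynomials, the gaps can also be shifted by any sufficiently small, exponentially decaying amounts. For these densities, this confirms the expectation of Braverman, Mallows and Shepp that absolute moments of centered sums do not in general determine a law.

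## 1. Introduction

Let $\bar X_n$ be the average of $n$ independent copies of a random variable $X$ with mean $\mu$. The bias of $F(\bar X_n)$ as an estimate of $F(\mu)$ is the Jensen gap
$$\mathcal J_n(F,X)=\mathbb E\,F(\bar X_n)-F(\mu).$$
Gao, Sitharam and Roitberg [1] bound this gap from both sides by comparing $F$ with powers of $|x-\mu|$. The distribution enters each bound through finitely many moments $\mathbb E|\bar X_n-\mu|^\alpha$, which are themselves Jensen gaps. The motivation is to understand how bias depends on sample size, or how a fluctuation depends on the size of a thermodynamic system.

Two questions follow.

1. Do finitely many such gaps, known for all $n$, determine the distribution?
2. Do the gaps at some sample sizes determine those at the others?

The first question goes back to Klebanov and to Braverman, Mallows and Shepp [2]. We answer both in the negative for every distribution in the class defined below.

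An elementary identity shows the mechanism. If $\zeta$ runs over the $d$-th roots of unity, then
$$\sum_\zeta (c+\delta\zeta)^n=d\,c^n\qquad(n<d).$$
The gap of a power function is a weighted integral of $n$-th powers of the characteristic function. Splitting equal values of that function into a regular polygon therefore changes very little, and moving the vertices slightly then corrects $d-1$ equations. We arrange infinitely many polygons so that they correct one another's errors and still come from a probability measure.

### 1.1. Contribution and Comparison

Call $F$ *homogeneous of degree $\alpha>0$ about $\mu$* if $F(\mu+x)=Ax_+^\alpha+Bx_-^\alpha$ with $A,B$ real. Write $\langle x\rangle=(1+x^2)^{1/2}$. Call $X$ *$\alpha$-regular* if $\mathbb E|X|^{\max(2,\alpha)}<\infty$ and $X$ has a density $p\in C^{\lfloor\alpha\rfloor+4}(\mathbb R)$ such that $p(\mu)>0$ and, for every $N$,
$$|p^{(l)}(x)|\le C_N\big(\langle x\rangle^{-1}p(x)+\langle x\rangle^{-N}\big),\qquad 1\le l\le\lfloor\alpha\rfloor+4. \tag{1.1}$$

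Let $X$ be $\alpha$-regular and let $F_1,\dots,F_m$ be homogeneous about $\mu$, of degree at most $\alpha$. We prove the following.

- There is a $Y$ with mean $\mu$, with $Y-\mu$ rational-valued, such that $\mathcal J_n(F_i,Y)=\mathcal J_n(F_i,X)$ for all $i$ and $n$.
- Suppose the $F_i$ are linearly independent modulo polynomials. For each $\varrho<1$ there is $c>0$ such that the differences $\mathcal J_n(F_i,Y)-\mathcal J_n(F_i,X)$ can be any real numbers bounded by $c\varrho^n$.

Write $S_n=n(\bar X_n-\mu)$. In [2] it is shown that $(\mathbb E|S_n|)_{n\ge1}$ determines the normal law among symmetric laws, and the symmetric two-point law among all laws. Explicit cases of non-uniqueness, such as the two-sided exponential law, are given there, and non-uniqueness is expected to be the general rule.

The closest result is [3], which settles the normal case. It constructs a purely atomic law with $\mathbb E|S_n|=\sqrt{2n/\pi}$ for all $n$, matching any fixed number of ordinary normal moments. Our theorem treats every regular law, including skewed and heavy-tailed ones. It handles any finite family of one-sided or absolute moments at once, and it prescribes the gaps as well as matching them. The proof does not use [3].

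Several ideas are classical. Producing vanishing power sums from the mean value property goes back to Wolff [5]; see also [6]. We also use Riesz products, the Salem–Zygmund method of random signs [7], the Fan–Glicksberg fixed point theorem [8], and Poisson summation for band-limited densities [10].

**Example 1.1.** The normal, logistic, Gumbel, log-normal and inverse Gaussian laws are $\alpha$-regular for all $\alpha$. So is any Gibbs density $e^{-V}$ with $V$ a polynomial, and any law with all moments finite after the addition of independent Gaussian noise. Student's law is $\alpha$-regular if it has more than $\max(2,\alpha)$ degrees of freedom.

**Example 1.2.** Let $X$ be $\alpha$-regular and fix one of the bounds in [1] that uses moments of order at most $\alpha$. There is a $Y$ for which this bound has the same value on $\bar Y_n$ as on $\bar X_n$ for every $n$. Yet the laws of $\bar Y_n$ and $\bar X_n$ are mutually singular.

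**Example 1.3.** There is a law of mean zero and variance one for which $\mathbb E|S_n|=\sqrt{2n/\pi}$ holds at every $n\ne10$ and fails at $n=10$.

**Example 1.4.** Kwaśnicki [4] proved that the laws of the maxima $\max(0,S_1,\dots,S_n)$ determine a random walk that can take positive values. By Spitzer's identity [9], the first $l$ moments of these maxima depend only on the numbers $\mathbb E(S_k)_+^i$ with $i\le l$. So for an $l$-regular step, the first $l$ moments of all the maxima do not determine the centered walk.

## 2. First Main Result: Power Sums of Fourier Coefficients

We first solve a version of the problem on the circle.

A *weight* is a function $\chi:\mathbb R\setminus\{0\}\to\mathbb C$ with $\chi(-y)=\overline{\chi(y)}$ and $\chi(ty)=t^{-a_\chi}\chi(y)$ for $t>0$, where $a_\chi>1$. Fix $m\geq 1$ weights, linearly independent over $\mathbb C$, and put $a=\max a_\chi$. In this section $C$ denotes constants depending only on the weights.

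Write $f_n(w)=w^n$, $\mathbf e(x)=e^{2\pi ix}$ and $\hat\lambda(k)=\int\mathbf e(kx)\,d\lambda$. The norm of a measure is its total variation. Let
$$W(\gamma,r)=\{|x|\le r\}\cup\{0<|1-x|\le\tfrac14,\ |\arg(1-x)|\le\gamma/2\}.$$

**Theorem 2.1.** *There are $\gamma\in(0,\frac1{10})$ and $K\in\mathbb N$, depending only on the weights, such that for each $r\in(0,1)$ some $\eta>0$ has the following property. For each $\chi$ and $k\in\mathbb Z$, let $t_{\chi,k}(n)=\int f_n'\,d\kappa_{\chi,k}$, where $\kappa_{\chi,k}$ is a complex measure on $W(\gamma,r)$. Suppose that $t_{\chi,-k}=\overline{t_{\chi,k}}$ and*
$$\|\kappa_{\chi,k}\|\le\frac\eta{|k|}\quad(k\ne0),\qquad \int|1-x|^{-K}\,d|\kappa_{\chi,0}|\le\eta .$$
*Then there is a probability measure $\lambda$ on $\mathbb Q/\mathbb Z$ such that, for all $\chi$ and $n\ge1$,*
$$\sum_{k\ne0}\chi(k)\big(1+t_{\chi,k}(n)\big)\hat\lambda(k)^n=t_{\chi,0}(n). \tag{2.1}$$

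Section 2.1 treats a single system of polygons. Section 2.2 places the polygons in the plane, Section 2.3 realizes them by a probability measure, and Section 2.4 cancels the errors.

### 2.1. Adjusting polygons

If $|b_n|\le\rho^n$ and $\rho<\rho'$, there is a measure $\tau$ on $|w|=\rho'$ with
$$b_n=\int w^{n-1}d\tau\quad(n\geq 1),\qquad \|\tau\|\le\sum_{n\ge1}\rho^n(\rho')^{1-n}. \tag{2.2}$$
Its density with respect to normalized arc length is $\sum b_nw^{1-n}$.

Comparing rates of decay shows that the weights remain independent on every set $\{k\in\mathbb Z:|k|>k_0\}$. We can therefore fix nonzero integers $b_1,\dots,b_m$, with distinct absolute values, for which the matrix $(\chi(b_i))$ is invertible.

**Lemma 2.2.** *Let $d$ be large. For each $i$ let $(\zeta_{i,s})_{s\le d}$ list the $d$-th roots of unity, and let $|c_{\chi,i,s}-\chi(b_i)|\le d^{-8}$. For data $|\xi_{\chi,n}|\le d^{-5}$, the equations*
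$$\sum_{i,s}c_{\chi,i,s}\,\omega_{i,s}^n=\xi_{\chi,n}\qquad(1\le n<d)$$
*have a solution, continuous in $\xi$, with $|\omega_{i,s}-\zeta_{i,s}|\le d^{-4}$.*

*Proof.* Put $\omega_{i,s}=\zeta_{i,s}(1+x_{i,s})$. The system becomes $\Lambda x+H(x)=\xi$, where
$$(\Lambda x)_{\chi,n}=n\sum_i\chi(b_i)\sum_s\zeta_{i,s}^nx_{i,s}.$$
Inverting $(\chi(b_i))$ and the discrete Fourier transform gives a right inverse $\Lambda^{-1}$ of norm at most $C$ in the supremum norms. We have $\|H(0)\|\le md^{-7}$. On $\|x\|\le d^{-4}$, the Lipschitz constant of $H$ is at most $Cd(d^{-7}+d^{-2})\le C/d$. Hence $x\mapsto\Lambda^{-1}(\xi-H(x))$ is a contraction of this ball. ∎

A polygon of very small radius and relatively low frequency can cancel an error of any fixed size, up to a small remainder.

**Lemma 2.3.** *Let $0<r_0<\rho$ and $C_*,\varepsilon'>0$. There is an integer $U$ with the following property. To measures $\nu_\chi$ on $|w|\le r_0$ of norm at most $C_*$ one can assign, weak-star continuously, numbers $y_l=\overline{y_{-l}}$ for $0<|l|<U/2$, such that $\sum|y_l|\le\frac12$ and*
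$$\Big|U^{a_\chi}\sum_l\chi(l)y_l^n+\operatorname{Re}\int f_n'\,d\nu_\chi\Big|\le\varepsilon'\rho^n\qquad(n\ge1).$$

*Proof.* Choose $n_0$ with $C_*nr_0^{n-1}\le\varepsilon'\rho^n/2$ for $n>n_0$. Fix a large $d>an_0$, and put $S=d^{10}$ and $t=U^{-1/n_0}$. Set $y_{b_iS+s}=t\omega_{i,s}$, define $y$ at the opposite indices by conjugation, and let it vanish elsewhere. Require
$$2(U/S)^{a_\chi}t^n\sum_{i,s}\chi(b_i+s/S)\,\omega_{i,s}^n$$
to equal $-\int f_n'd\nu_\chi$ for $n\le n_0$, and $0$ for $n_0<n<d$.

For $n\le n_0$ we have $U^{a_\chi}t^n\ge U^{a_\chi-1}$, so Lemma 2.2 applies when $U$ is large. For $n\ge d$, the first term in the asserted inequality is at most $CdU^a(2t/\rho)^d\rho^n$. The coefficient of $\rho^n$ tends to zero as $U\to\infty$, and so does $\sum|y_l|$. ∎

### 2.2. Cells

Let $D$ be a large integer, depending only on the weights. Put
$$D_0=D,\qquad L=D^9,\qquad h_0=\gamma=D^{-8},$$
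$$\theta_g=D_g^{-2},\qquad h_{g+1}=\theta_gh_g,\qquad D_g=\big\lfloor(\gamma/h_g)^{1/(100a)}\big\rfloor\quad(g\ge1),$$
$$d_g=2D_g^{12},\qquad S_g=d_g^{10},\qquad Q=d_0^{20}.$$
Let $q_g$ be the least power of $Q$ with $q_g\ge d_g^{20}$. For large $D$ the definitions give
$$h_g\le\theta_g/8,\qquad g\le C\log D_g,\qquad D_{g'},\ q_{g'},\ 1/h_{g'}\le D_g^C\quad(g'\le g+1). \tag{2.3}$$
They also give $D_{g+1}\le2D_g^{1.02}$, $D_1\le D^{0.02}$, and $\sum_gD_g^{-1}\to0$ as $D\to\infty$. Fix an integer $K\ge1+aL\log Q$.

Given $r$, choose $0<\varepsilon\le\min(1-r,\frac1{20})$ and put $\varepsilon_j=\varepsilon e^{-j/L}$, $r_j=1-\varepsilon_j$. Choose $G\ge1$ with $D_G\ge L/\varepsilon$. Then choose an even $N$ with $h_G/(2D_G)\le4\pi/N\le h_G/D_G$.

We use three kinds of closed cells.

*The inner cell*, denoted by $*$, is $\{|w|\le r_0\}$.

*Cone cells* are rectangles in the coordinate $\zeta$ given by $w=1-\varepsilon e^\zeta$, with $\operatorname{Re}\zeta\le1/(2L)$. Layer $g\ge0$ consists of the bands
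$$\gamma-h_g\le|\operatorname{Im}\zeta|\le\gamma-h_{g+1},$$
cut into consecutive rectangles of length $h_g/D_g$. For $g=0$ the two bands form one. The *center* of a rectangle is its point at mid-length with $|\operatorname{Im}\zeta|=\gamma-h_g$. Thus the cells of layer $0$, called the *roots* $v_0,v_1,\dots$, have centers $w=r_0,r_1,\dots$.

*Ring cells* are rectangles in the coordinate given by $w=r_0e^\zeta$. Layer $g\ge G$ is the band
$$h_G-h_g\le\operatorname{Re}\zeta\le h_G-h_{g+1}.$$
The center of a ring cell is the midpoint of its inner side. Layer $G$ is cut into $N/2$ equal cells with centers $r_0\mathbf e(k/N)$, $k$ odd. The partition of layer $g+1$ refines that of layer $g$ into $D_gD_{g+1}$ equal parts.

In both families, the *children* of a cell are the cells of the next layer whose centers lie on its boundary. There are at most $2D_gD_{g+1}$ of them. A cone cell has *index* $j$ if it is $v_j$ or descends from $v_j$. Ring cells are given index $0$.

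A *group* consists of all cone cells of a given index and layer, or all ring cells of a given layer. A cone group has at most $2D_g/(Lh_g)$ cells, and a ring group has at most $4\pi D_g/h_g$.

Let $v$ be a cell of layer $g$ with center $c_v$ in the $w$-plane. Set
$$\delta_v=h_g(1-\theta_g/2)\cdot\begin{cases}|1-c_v|&\text{for a cone cell,}\\ |c_v|&\text{for a ring cell.}\end{cases}$$
Let $B_v\subset B_v^+$ be the closed discs about $c_v$ of radii $(1+d_g^{-4})\delta_v$ and $(1+\theta_g/4)\delta_v$. Let $B_*$ be the inner cell.

**Lemma 2.4.** *Let $v$ have layer $g$ and index $j$.*

1. *The cell $v$ lies in $|w-c_v|\le\delta_v$.*
2. *Let $z$ or $\bar z$ lie in $B_v^+$, and let $x\in W(\gamma,r)\cup\{1\}$. Then $zx$ lies in the inner cell, or in a cell of the same kind as $v$ with layer at most $g+1$ and index at most $j+2D$.*
3. *When $x=1$, that index differs from $j$ by at most $2D$, and by at most $1$ if $g\ge1$. The inner cell is then needed only if $j\le2D$.*

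*Proof.* Let $\zeta_v$ be the coordinate of the center. On the cell,
$$|\zeta-\zeta_v|\le h_g\sqrt{(1-\theta_g)^2+\theta_g/4}\le h_g(1-3\theta_g/4).$$
Part 1 follows from $|e^y-1|\le|y|+|y|^2$ and (2.3).

Similarly, on $B_v^+$ we have $|\zeta-\zeta_v|\le h_g(1-\theta_g/8)\le h_g-h_{g+2}$. This proves the assertions for $x=1$, since $Lh_0=D$ and $Lh_1<1$, once we check that cone points with $\operatorname{Re}\zeta>1/(2L)$ lie in the inner cell. Indeed, if $|\arg\xi|\le\gamma$ and $\varepsilon e^{1/(2L)}\le|\xi|\le\frac12$, then
$$|1-\xi|^2\le(1-|\xi|)^2+|\xi|\gamma^2\le r_0^2,$$
because $\gamma^2\le1/(4L)$.

For ring cells, part 2 follows from $|zx|\le|z|$. For cone cells it is immediate when $|x|\le r$. Otherwise write $1-zx=(1-z)+z(1-x)$. Here $|\arg z|\le\gamma/4$, so the second summand has argument at most $3\gamma/4$ in absolute value. The sum therefore has argument at most $\gamma-h_{g+2}$ in absolute value, and modulus between $|1-z|$ and $\frac12$. ∎

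### 2.3. Realizing the polygons

**Vertices.** Each cell $v\ne*$ of layer $g$ carries several $d_g$-gons, with vertices $\omega_{v,\iota}$ indexed by $\iota=(b,s)$, $1\le s\le d_g$.

For $b=b_1,\dots,b_m$ these are *adjustable* polygons. Their ideal vertices are the $d_g$-th roots of unity, and each vertex may move by at most $d_g^{-4}$.

For each child $v'$ there is also a *fixed* polygon, with a further positive label $b$. Its vertices are $(c_{v'}-c_v)/\delta_v$ times the $d_g$-th roots of unity. They have modulus at most $1$ by Lemma 2.4.

All labels of $v$ are taken with distinct absolute values, at most $D_g^3$, and at most $D^2$ when $g=0$. In every polygon, the indices $s=2i-1,2i$ receive a pair of opposite ideal vertices. The order within each pair will be chosen in Lemma 2.5.

**Frequencies.** Give each $v\neq *$ an anchor $k_v$ and a unit $u_v$, and put
$$k_{v,\iota}=k_v+(bS_g+s)u_v,\qquad \mathcal C_{v,\iota}=k_{v,\iota}+q_gu_v\mathbb Z.$$

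- The root $v_j$ has anchor $0$ and unit $NQ^j$.
- The ring cell with center $r_0\mathbf e(k/N)$, $0<k<N$, has anchor $k$ and unit $N$.
- A child $v'$ of $v$ has anchor $k_{v,\iota}$, where $\iota$ is the vertex of its fixed polygon with $c_v+\delta_v\omega_{v,\iota}=c_{v'}$. Its unit is $Q^Lu_v$ if $v$ is a root, and $q_gu_v$ otherwise.

Always $|k_v|<u_v$. The classes $\pm\mathcal C_{v,\iota}$ of the roots and of ring layer $G$ are pairwise disjoint and avoid $0$, because the labels have distinct absolute values and are much smaller than $q_g/S_g$. The classes of a child are disjoint subsets of the class of its anchor. Each integer lies in only finitely many classes.

Define
$$P_v(x)=\delta_v\sum_\iota\omega_{v,\iota}\,\mathbf e(-k_{v,\iota}x).$$

**Lemma 2.5.** *The pairs can be ordered so that, for all permitted positions of the vertices,*
$$\|P_{v_j}\|_\infty\le\tfrac14(r_{j+L}-r_j),\qquad \Big\|\sum_{v\in\Gamma}P_v\Big\|_\infty\le\frac{\varepsilon_j}{L}D_g^{-3}$$
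*for every root $v_j$ and every group $\Gamma$ of index $j$ and layer $g\ge1$.*

*Proof.* We use the following form of the Salem–Zygmund inequality [7, Chapter 6]. If $T_i$ are finitely many trigonometric polynomials in $t$ variables, of total degree at most $q\geq 2$, then for some choice of signs
$$\Big\|\sum\pm T_i\Big\|_\infty\le C\Big(t\log q\sum\|T_i\|_\infty^2\Big)^{1/2}.$$

Proceed layer by layer. At the ideal positions, reversing a pair changes the sign of a term of norm at most $2\delta_v$. Treat $x$ times the unit of each layer as a separate variable, together with $x$ itself in the ring. The sum over a group is then a polynomial in at most $g+2$ variables, of degree at most $D_g^C$. Hence $t\log q\le C\log^2D_g$.

For a root, we obtain the bound $C\gamma\varepsilon_jD^7\log D$. Moving the vertices adds at most $C\gamma\varepsilon_jd_0^{-3}$. This suffices, since $r_{j+L}-r_j=(1-e^{-1})\varepsilon_j$.

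For a cone group with $g\ge1$, each cell has at most $2D_g^{15}$ vertices and $\delta_v\le2\varepsilon_jh_g$. The ideal sum and the movements contribute at most
$$C\frac{\varepsilon_j}L\big((Lh_g)^{1/2}D_g^9+D_g^{-35}\big).$$
This suffices because $Lh_g=Dh_g/\gamma\le(h_g/\gamma)^{1/2}\le D_g^{-50}$.

For a ring group the bound is $C(h_g^{1/2}D_g^9+D_g^{-35})\le D_g^{-4}$, and $D_g\ge L/\varepsilon$. ∎

**The measure.** Let $\sigma_i$ be the uniform probability on $(NQ^i)^{-1}\mathbb Z/\mathbb Z$, and put $\pi_i=r_i-r_{i-1}\ge\varepsilon_i/L$. Let $\mathcal V_i$ be the finite set of non-root cells with $q_gu_v=NQ^i$. Define
$$\lambda'=r_0\,\mathrm{Dirac}_{1/N}+\sum_{i\ge1}\bigg[\frac{\pi_i}2\prod_{\max(0,i-L)\le j<i}\Big(1+\frac{4\operatorname{Re}P_{v_j}}{r_{j+L}-r_j}\Big)+\frac{\pi_i}2+2\operatorname{Re}\sum_{v\in\mathcal V_i}P_v\bigg]\sigma_i .$$

The products are nonnegative by Lemma 2.5. If a group of index $j$ and layer $g$ belongs to $\mathcal V_i$, then $Q^{i-j}\le Q^Lq_1\cdots q_g$. Therefore
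$$i-j\le L+g+C\log(\gamma/h_{g+1})\le L+C\log D_g,$$
and so $\varepsilon_j\le D_g\varepsilon_i$. The sum over that group is thus at most $\pi_iD_g^{-2}$. Each $\mathcal V_i$ contains at most two groups per layer, so $\lambda'\ge0$ for large $D$.

**Its Fourier coefficients.** Write $z_k=\widehat{\lambda'}(k)$. If all $P_v$ were zero, then for $k\ne0$ the coefficient would be
$$z_k^0=\begin{cases}r_0\mathbf e(k/N),&N\nmid k,\\ r_j,&NQ^j\mid k,\ \ NQ^{j+1}\nmid k.\end{cases}$$
A non-root cell adds $\delta_v\omega_{v,\iota}$ on $\mathcal C_{v,\iota}$, its conjugate on $-\mathcal C_{v,\iota}$, and nothing elsewhere.

For the products, averaging over translations by multiples of $1/(NQ^{j+1})$ replaces the $j$-th factor by $1$ and preserves all later factors. Applied in increasing order of $j$, this shows that each product has integral $1$. So $\lambda'$ is a probability measure.

The products do not affect frequencies with $N\nmid k$. Suppose $NQ^j\mid k$ and $NQ^{j+1}\nmid k$. The same averaging removes the factors before the $j$-th. It then shows that the products change $z_k$ only if $k\in\pm\mathcal C_{v_j,\iota}$ for some $\iota$. On $\mathcal C_{v_j,\iota}$ the change is $\delta_{v_j}\omega_{v_j,\iota}\beta_{v_j,k}$, where
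$$\beta_{v_j,k}=\sum_{i=j+1}^{j+L}\frac{\pi_i}{r_{j+L}-r_j}\int\mathbf e\big((k-k_{v_j,\iota})x\big)\prod_{j<j'<i}\Big(1+\frac{4\operatorname{Re}P_{v_{j'}}}{r_{j'+L}-r_{j'}}\Big)d\sigma_i .$$
Thus $|\beta_{v_j,k}|\le1$, and $\beta_{v_j,k}=1$ when $k\equiv k_{v_j,\iota}\pmod{NQ^{j+L}}$. Put $\beta_{v,k}=1$ for all other cells.

Consequently, on $\mathcal C_{v,\iota}$ the coefficient equals $c_v$ before the contributions of $v$ and its descendants are added. Telescoping gives
$$\sum_{k\ne0}\chi(k)z_k^n=\sum_{k\ne0}\chi(k)(z_k^0)^n+2\operatorname{Re}\sum_{v,\iota}\sum_{k\in\mathcal C_{v,\iota}}\chi(k)\big[f_n(c_v+\delta_v\omega_{v,\iota}\beta_{v,k})-f_n(c_v)\big]. \tag{2.4}$$

Put $m_v=(S_gu_v)^{-a_\chi}$, suppressing the dependence on $\chi$. Homogeneity of $\chi$, together with $q_g/S_g\ge d_g^{10}$, yields
$$\sum_{\iota=(b,s)}\Big(|\chi(k_{v,\iota})-m_v\chi(b)|+\sum_{k\in\mathcal C_{v,\iota}\setminus\{k_{v,\iota}\}}|\chi(k)|\Big)\le Cd_g^{-8}m_v. \tag{2.5}$$
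Since $\sum_vd_g^2m_v\delta_v<\infty$, the series in (2.4) converge absolutely.

### 2.4. Cancelling the errors

*Proof of Theorem 2.1.* Define the *capacity* of a cell by
$$\operatorname{cap}_v=d_g^{-7}m_v\delta_v,\qquad \operatorname{cap}_*=C_*,$$
where $C_*\ge1$ depends only on the weights and is fixed in (a) below. Let $\mathcal K$ be the set of families $\nu=(\nu_{v,\chi})$ of measures on the discs $B_v$ with $\|\nu_{v,\chi}\|\le\operatorname{cap}_v$. It is convex, and compact in the product of the weak-star topologies.

Let $\nu\in\mathcal K$. For $v\ne*$, choose the adjustable vertices so that, for every $\chi$, the functional
$$R_v(f)=2m_v\sum_{\iota=(b,s)}\chi(b)\big[f(c_v+\delta_v\omega_{v,\iota})-f(c_v)\big]+\int f'\,d\nu_{v,\chi} \tag{2.6}$$
vanishes on polynomials of degree less than $d_g$. To see that this is possible, test on $((w-c_v)/\delta_v)^n$. The fixed polygons contribute nothing, and the data required in Lemma 2.2 are at most $d_g^{-6}$.

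Apply Lemma 2.3 to the measures $\nu_{*,\chi}$, with $\rho=r_0e^{h_G/4}$ and with $\varepsilon'$ specified in (d) below. Put $y_0=1$. Let $\lambda_U$ be the $1/U$-periodic probability measure whose image under $x\mapsto Ux$ is $\lambda'$, and set
$$\lambda=\Big(\sum_{|l|<U/2}y_l\,\mathbf e(-lx)\Big)\lambda_U .$$
This is a probability measure on $\mathbb Q/\mathbb Z$. It has $\hat\lambda(Uk+l)=y_lz_k$, and its other coefficients vanish.

Let $\Delta_{\chi,n}(\nu)$ be $U^{a_\chi}$ times the left side of (2.1) minus $U^{a_\chi}$ times the right side. It is real and continuous in $\nu$. Moreover,
$$\Delta_{\chi,n}=\sum_{k\ne0}\chi(k)z_k^n+U^{a_\chi}\sum_{l\ne0}\chi(l)y_l^n+\sum_{k,l\ne0}\chi(k+l/U)(y_lz_k)^n+(\text{terms containing }t).$$

We claim that for each $\nu\in\mathcal K$ there is $\nu'\in\mathcal K$ with
$$\Delta_{\chi,n}(\nu)=\operatorname{Re}\sum_v\int f_n'\,d(\nu'_{v,\chi}-\nu_{v,\chi})\qquad\text{for all }\chi,n. \tag{2.7}$$
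We build $\nu'$ in five steps. Each step assigns to each cell at most one fifth of its capacity. Differences of values of $f_n$ are written as integrals of $f_n'$ along segments.

**(a) The unperturbed coefficients and the cross terms.** We have
$$\sum_{k\ne0}\chi(k)(z_k^0)^n=\sum_{k\ne0}\chi(k)f_n\big(r_0\mathbf e(k/N)\big)+\sum_{j\ge0}\ \sum_{0\ne k\in NQ^{j+1}\mathbb Z}\chi(k)\int_{r_j}^{r_{j+1}}f_n'.$$
The $j$-th term of the last sum is given by a measure on $B_{v_j}$ of norm at most $Cd_0^{-10}m_{v_j}\delta_{v_j}$, which is small enough.

Since $f_n(0)=0$, the first sum on the right and the cross terms with $k,l\ne0$ are given by a measure on $B_*$ of norm at most $C$. Take $C_*$ at least five times this constant.

**(b) Idealizing the weights.** By (2.5), the contribution of $v$ to (2.4) equals
$$\operatorname{Re}R_v(f_n)-\operatorname{Re}\int f_n'\,d\nu_{v,\chi}+\operatorname{Re}\int f_n'\,d\tau_v,$$
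where $\tau_v$ is a measure on $B_v$ of norm at most $Cd_g^{-8}m_v\delta_v$. Assign $\tau_v$ to $v$.

**(c) The remainders $R_v$.** On $((w-c_v)/\delta_v)^n$ with $n\ge d_g$, the functional $R_v$ is at most $Cm_v(d_g^2+n)(1+d_g^{-4})^n$. Express the Taylor coefficients of $f$ by Cauchy integrals of $f'$ over $\partial B_v^+$. Since $\theta_gd_g=2D_g^{10}$, summing the series gives
$$R_v(f)=\int_{\partial B_v^+}f'\,d\tau'_v,\qquad\|\tau'_v\|\le m_v\delta_v\exp(-D_g^{10}/3).$$

Split $\tau_v'$ among the cells provided by Lemma 2.4. For a receiving cell $v'$, that lemma and (2.3) bound $m_v\delta_v/\operatorname{cap}_{v'}$ by $Q^{CL}$ if $g=0$, and by $D_g^C$ if $g\ge1$. Each cell receives from at most $5D$ groups per layer, and each group has at most $D_g^C$ members. The fraction of any capacity that is used is therefore at most
$$\exp\big(CD^9\log D-D^{10}/3\big)+\sum_{g\ge1}D_g^C\exp(-D_g^{10}/3).$$
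This is less than $\frac15$ for large $D$. It is the last condition on $D$, and none of these conditions involves $r$.

**(d) The inner cell.** By Lemma 2.3,
$$U^{a_\chi}\sum_{l\ne0}\chi(l)y_l^n=-\operatorname{Re}\int f_n'\,d\nu_{*,\chi}+b_n,\qquad|b_n|\le\varepsilon'\rho^n.$$
Apply (2.2) to $b_n/n$ on the circle $|w|=r_0e^{h_G/2}$. This circle is covered by the finitely many ring cells of layer $G$. A sufficiently small $\varepsilon'$ keeps each share within one fifth of the capacity. This fixes $U$.

**(e) The terms containing $t$.** In this step $C'$ may depend on everything chosen so far, but not on $\eta$, $j$, $g$ or $\nu$. We use the identity
$$z^n\int f_n'(x)\,d\kappa(x)=z\int f_n'(zx)\,d\kappa(x).$$
The frequencies $Uk+l$ with $l\ne0$ thus give a measure on $B_*$ of norm at most $C'\eta$. The frequency $Uk$ gives a measure on $z_kW(\gamma,r)$ of norm at most $C\eta|k|^{-1-a_\chi}$.

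Suppose $v$ is the last cell with $k\in\pm\mathcal C_{v,\iota}$ for some $\iota$, and that it has index $j$ and layer $g$. Then $z_k$ or $\overline{z_k}$ lies in $B_v$, so Lemma 2.4 applies. Every receiving cell $v'\neq *$, of layer $g'$ say, satisfies
$$d_{g'}\le C'd_g^2,\qquad u_{v'}\le C'd_g^{20}u_v,\qquad\delta_{v'}\ge e^{-j/L}h_g/(C'd_g).$$
Hence
$$m_v/\operatorname{cap}_{v'}\le C'd_g^{15+40a}e^{j/L}/h_g,$$
and this also holds for $v'=*$.

The sum of $|k|^{-1-a_\chi}$ over the classes of $v$ is at most $Cd_g^2m_v/u_v$. The group of $v$ has at most $Cd_g/h_g$ members. The definitions also give $u_v\ge Q^jh_g^{-120}/C'$ and $d_g^{58a}\le C'h_g^{-7}$. The whole group therefore uses at most the fraction
$$C'\eta\,(e^{1/L}/Q)^j\,h_g^{100}$$
of any capacity. These fractions sum to at most $C'\eta$.

If $k$ lies in no class, then $z_k=z_k^0$. For $N\nmid k$ the measure lies in $B_*$. The remaining frequencies with $z_k^0=r_j$ contribute total norm at most $C'\eta Q^{-j(1+a_\chi)}$. By Lemma 2.4 applied to $v_j$, they use at most the fraction $C'\eta(e^{1/L}/Q)^j$.

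Finally, $U^{a_\chi}\kappa_{\chi,0}$ is carried by the inner cell and the roots. Its norm is at most $C'\eta$ on the inner cell. On $v_j$ it is at most $C'\eta e^{-jK/L}\le C'\eta\operatorname{cap}_{v_j}$, by the choice of $K$. Taking $\eta$ small completes the proof of (2.7).

**The fixed point.** Let $\Phi(\nu)$ be the set of $\nu'\in\mathcal K$ satisfying (2.7). It is nonempty and convex. The graph of $\Phi$ is closed, because the capacities are summable and the discs are uniformly bounded.

The Fan–Glicksberg theorem [8] states that such a correspondence, on a nonempty compact convex subset of a Hausdorff locally convex space, has a point $\nu\in\Phi(\nu)$. At this point every $\Delta_{\chi,n}$ vanishes, which is (2.1). ∎

## 3. Second Main Result: Prescribing the Jensen Gaps

We now transfer Theorem 2.1 to the line. The role of the hypotheses is discussed in Section 3.1.

**Theorem 3.1.** *Let $X$ be $\alpha$-regular with mean $\mu$. Let $F_1,\dots,F_m$ be homogeneous about $\mu$, of degrees $\alpha_i\in(0,\alpha]$, and let $\delta>0$.*

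1. *There is a random variable $Y$ with the mean and variance of $X$, such that $Y-\mu$ is rational almost surely, $\sup_x|\mathbb P(Y\le x)-\mathbb P(X\le x)|<\delta$, and*
$$\mathcal J_n(F_i,Y)=\mathcal J_n(F_i,X)\qquad(1\le i\le m,\ n\ge1).$$
2. *Suppose no nontrivial linear combination of the $F_i$ is a polynomial, and let $\varrho\in(0,1)$. There is $c>0$ such that, for any real numbers $e_{i,n}$ with $|e_{i,n}|\le c\varrho^n$, the last display can be replaced by*
$$\mathcal J_n(F_i,Y)=\mathcal J_n(F_i,X)+e_{i,n}.$$

The following lemma supplies the measures required in Theorem 2.1.

**Lemma 3.2.** *Let $0<\beta<\frac1{80}$ and $\rho\in(0,1)$, and let $R\ge1$, $K\ge0$ be integers. There are $r<1$ and $C$ with the following property. Suppose $H$ is holomorphic near the sector*
$$\Sigma=\{R+te^{i\theta}:t\ge0,\ |\theta|\le\pi/2-\beta\},$$
*and $|H(z)|\le|z|^{-K-3/2}$ on $\Sigma$. Suppose $|b_n|\le1$ for $n\le R$ and $|b_n-H(n)|\le\rho^n$ for $n>R$. Then $b_n=\int x^{n-1}d\kappa$ for a measure $\kappa$ on $W(8\beta,r)$ with $\int|1-x|^{-K}d|\kappa|\le C$.*

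*Proof.* Let $\Gamma_\pm$ be the boundary rays of $\Sigma$, oriented outward. For $n>R$ and $z\in\Gamma_\pm$,
$$\frac1{n-z}=\int_{\arg\zeta=\pm2\beta}e^{-(n-z)\zeta}d\zeta,$$
and $\operatorname{Re}\big((z-R)\zeta\big)\le0$ on the path. Cauchy's formula therefore gives
$$H(n)=\sum_\pm\pm\int_{\arg\zeta=\pm2\beta}e^{-(n-R)\zeta}G_\pm(\zeta)\,d\zeta,\qquad G_\pm(\zeta)=\frac1{2\pi i}\int_{\Gamma_\pm}H(z)e^{(z-R)\zeta}dz.$$

Expanding the exponential yields $G_\pm=P+O(|\zeta|^K)$, where $P$ is a polynomial of degree less than $K$. It is the same for both signs, because the integrals of $H(z)(z-R)^l$ over $\Gamma_+$ and $\Gamma_-$ agree for $l<K$. The two contributions of $P$ to $H(n)$ cancel by Cauchy's theorem.

In what remains, substitute $x=e^{-\zeta}$ on $|\zeta|\le\beta$. This gives a measure of the required kind near $1$. The range $|\zeta|>\beta$ contributes $O(e^{-n\beta/2})$. That error, the differences $b_n-H(n)$, and the discrepancies for $n\le R$ are represented on a circle $|x|=r<1$ by (2.2). ∎

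*Proof of Theorem 3.1.* Assume $\mu=0$. Let $\varphi$ be the characteristic function of $X$ and $\sigma^2$ its variance.

**Step 1: the weights.** For $F_i(x)=A_ix_+^{\alpha_i}+B_ix_-^{\alpha_i}$ put
$$\chi_i(t)=\frac{\Gamma(1+\alpha_i)}{2\pi}\big(A_i(\mathrm it)^{-1-\alpha_i}+B_i(-\mathrm it)^{-1-\alpha_i}\big).$$
Suppose that $Y$ has mean zero, $\mathbb E|Y|^\alpha<\infty$, and $\varphi_Y-\varphi=O(|t|^B)$ at $0$ for some $B>\alpha$. Then
$$\mathcal J_n(F_i,Y)-\mathcal J_n(F_i,X)=n^{-\alpha_i}\int(\varphi_Y^n-\varphi^n)\chi_i\,dt. \tag{3.1}$$
This follows by Fourier inversion for $x_\pm^{\alpha_i}e^{-\epsilon|x|}$ and dominated convergence as $\epsilon\to0$.

A combination of the $\chi_i$ vanishes exactly when the same combination of the $F_i$ is a polynomial. Indeed, different degrees decay at different rates. For a single degree, evaluation at $t=\pm1$ shows that the weight vanishes only for the zero function or, at integer degree, for multiples of $x^{\alpha_i}$.

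So under the hypothesis of part 2 the weights are independent. Part 1 follows from the construction for part 2 with $e_{i,n}=0$: adjoin $|x|^{\min(1,\alpha)}$, take a maximal independent subfamily of weights, and use (3.1).

Let $\gamma$ and $K$ be given by Theorem 2.1. Put $\beta=\gamma/8$ and $s=\lfloor\alpha\rfloor+2$, and fix an integer $B\ge2K+\alpha+4$. Constants below are independent of the large parameter $M$.

**Step 2: a band-limited density.** Put $q=p+\langle x\rangle^{-B-2}$. By (1.1), $|q'|\le Cq/\langle x\rangle$, and hence
$$q(x+y)\le C\langle y\rangle^Cq(x). \tag{3.2}$$

Choose a smooth function $b$, supported in a compact interval on which $p>0$, such that $w=\langle x\rangle^{-B-2}-b$ has vanishing moments of orders $0,\dots,B-1$. Let $\vartheta$ be an even real Schwartz function whose Fourier transform is $1$ on $[-\frac18,\frac18]$ and vanishes outside $[-\frac14,\frac14]$. Define
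$$p_M=(p+M^{-s}w)*\big(M\vartheta(M\,\cdot)\big).$$

The moments of $\vartheta$ of positive order vanish. Taylor's formula, (1.1) and (3.2) therefore give $|p_M-p-M^{-s}w|\le CM^{-s-1}q$. For large $M$ we also have $p+M^{-s}w\ge M^{-s}q$. So $p_M$ is a positive probability density with $p_M\le Cq$.

Its characteristic function $\varphi_M$ vanishes outside $[-M/4,M/4]$. By (1.1), $|\varphi(u)|\le C\langle u\rangle^{-s-2}$. It follows that
$$|\varphi_M(u)-\varphi(u)|\le CM^{-s}\min(|u|^B,|u|^{-2}),\qquad|\varphi_M(u)|\le C\langle u\rangle^{-4}. \tag{3.3}$$

**Step 3: sampling the density.** Take $M\in2\pi\mathbb N$ and $h=2\pi/M$. Given a probability measure $\lambda$ on $\mathbb Q\cap[0,1)$, draw $\xi$ from $\lambda$. Then let $Y=h(\xi+l)$ with conditional probability $h\,p_M(h(\xi+l))$, for $l\in\mathbb Z$.

Poisson summation, justified by (3.2) and the compact support of $\varphi_M$, gives
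$$\sum_lh\,p_M(h(\xi+l))\,e^{\mathrm ith(\xi+l)}=\sum_k\varphi_M(t-kM)\,\mathbf e(k\xi).$$
At $t=0$ this shows that the conditional probabilities sum to $1$. Averaging over $\xi$ gives
$$\varphi_Y(t)=\sum_k\hat\lambda(k)\,\varphi_M(t-kM),$$
and the summands have disjoint supports.

By (3.2), $\mathbb E|Y|^{\max(2,\alpha)}<\infty$. By (3.3), $Y$ has the mean and variance of $X$, and (3.1) applies. As $M\to\infty$, the law of $Y$ tends weakly to the continuous law of $X$, however $\lambda$ is chosen. So the distance requirement holds for all large $M$.

Put $c_n=\int\varphi_M^n=2\pi p_M^{*n}(0)>0$. By (3.1), the desired identities are exactly (2.1) with
$$t_{\chi_i,k}(n)=\frac1{c_n}\int\varphi_M(u)^n\Big[\Big(1+\frac u{kM}\Big)^{-1-\alpha_i}-1\Big]du\qquad(k\ne0),$$
$$t_{\chi_i,0}(n)=\frac{M^{1+\alpha_i}}{c_n}\Big(\int(\varphi^n-\varphi_M^n)\chi_i\,du+n^{\alpha_i}e_{i,n}\Big).$$
These sequences have the required conjugate symmetry.

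**Step 4: the hypotheses of Theorem 2.1.** Near $0$ put $\psi=-\log\varphi$ and $\psi_M=-\log\varphi_M$. Both equal $\frac12\sigma^2u^2(1+o(1))$, uniformly in large $M$. So there are $u_0,c_0>0$ such that
$$\operatorname{Re}\big(z\psi(u)\big),\ \operatorname{Re}\big(z\psi_M(u)\big)\ge c_0|z|u^2\qquad(|u|\le u_0,\ |\arg z|\le\pi/2-\beta).$$
For $|u|\ge u_0$, both $|\varphi|$ and $|\varphi_M|$ are bounded by a constant less than $1$.

Let $c(z)=\int_{-u_0}^{u_0}e^{-z\psi_M}du$. Rescaling and dominated convergence show that $\sqrt z\,c(z)\to\sqrt{2\pi}/\sigma$ as $|z|\to\infty$ in this sector, uniformly in large $M$. Choose $R$ so that $|c(z)|\ge|z|^{-1/2}/\sigma$ on $\Sigma$.

The difference $c_n-c(n)$ is exponentially small. For each fixed $n$ we have $c_n\to2\pi p^{*n}(0)$ as $M\to\infty$, and this limit is positive because $p(0)>0$. Hence $c_n\ge n^{-1/2}/C$ for all $n$ and all large $M$.

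First take $e_{i,n}=0$. In the formulas for $t_{\chi_i,k}(n)/n$, restrict all integrals to $|u|\le u_0$ and replace $n$ by $z$. This gives holomorphic functions $H_{i,k}$ on $\Sigma$. By the estimates above and (3.3),
$$|H_{i,k}(z)|\le\frac C{|k|M}|z|^{-3/2}\quad(k\ne0),\qquad|H_{i,0}(z)|\le CM^{1+\alpha-s}|z|^{-K-3/2}.$$
The errors made by restricting the integrals are exponentially small in $n$, with the same prefactors $1/(|k|M)$ and $M^{1+\alpha-s}$. The values for $n\le R$ are bounded by constant multiples of these prefactors.

Apply Lemma 3.2, with $0$ in place of $K$ when $k\ne0$. We obtain representing measures on $W(\gamma,r)$, where $r$ does not depend on $M$. Increase $r$ so that $r>\varrho$, and let $\eta$ be given by Theorem 2.1. Since $s>1+\alpha$, we can fix $M$ so large that all the bounds of that theorem hold with $\eta/2$.

Restoring $e_{i,n}$ adds at most $CM^{1+\alpha}c\,n^\alpha\varrho^n$ to $t_{\chi_i,0}(n)/n$. By (2.2), this is represented on $|x|=r$ within the remaining allowance $\eta/2$, provided $c$ is small. Theorem 2.1 now supplies $\lambda$, and Step 3 supplies $Y$. ∎

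### 3.1. Tightness of the hypotheses

Some hypothesis on $X$ is necessary, since the symmetric two-point law is determined by $(\mathbb E|S_n|)$ [2]. Standard arguments also show that the family of functions must be restricted in both size and form.

**Proposition 3.3.** *Let $X$ and $Y$ have mean $0$. Each of the following conditions implies that they have the same law.*

1. *The gaps $\mathcal J_1(x_+^t,\cdot)$ and $\mathcal J_1(x_-^t,\cdot)$ agree for all $t$ in a set with a limit point in $(0,1)$.*
2. *$X$ has all moments and is determined by them, and the gaps of $\sin$ and $\cos$ agree for all $n$.*

*Proof.* The functions $t\mapsto\mathbb EX_\pm^t$ are holomorphic for $0<\operatorname{Re}t<1$. The first assertion follows from the identity theorem and uniqueness of the Mellin transform.

In the second case, $\varphi_Y(1/n)^n=\varphi_X(1/n)^n$. Both bases are $1+o(1/n)$, so they are equal for large $n$. Suppose the moments agree through order $2k$. The remainder of $\cos$ after its Taylor polynomial of degree $2k$ has constant sign, so Fatou's lemma along the points $1/n$ gives $\mathbb EY^{2k+2}<\infty$. Comparing Taylor expansions at those points shows that the next two moments agree. Induction finishes the proof. ∎

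## 4. Further Discussion, Conclusion and Open Problems

For a regular distribution, finitely many homogeneous Jensen gaps do not identify the law, even when they are known at every sample size. They do not even distinguish it from a purely atomic law. When the functions are independent modulo polynomials, any one of the gaps can be changed slightly while all the others stay fixed.

The construction is qualitative. The constants are very large, and the variable $Y$ that we build has only finitely many finite moments, although we may ask for as many as the regularity of $X$ allows.

Three questions are not settled here.

1. Can the smoothness assumption be removed? The uniform and exponential densities are not covered, because Step 2 needs a positive band-limited approximation of high order.
2. Can the condition $p(\mu)>0$ be removed? It is needed for the lower bound on $c_n$ at small $n$.
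3. Can the bound $c\varrho^n$ in Theorem 3.1 be relaxed to $cn^{-A}$ for some $A$? Our cells reach the unit circle only at the point $1$, so the method accommodates polynomially decaying perturbations only when they vary analytically with $n$.
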